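# Touring Convex Bodies with Lower Bounds on Link Lengths – Strong NP-Hardness and Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study shortest tours that leave a given point and visit a sequence of convex bodies in $\mathbb{R}^d$, when every link must have at least a prescribed Euclidean length. The bodies are bounded by hyperplanes and spheres. Polishchuk and Mitchell proved that this problem is weakly NP-hard, already for parallel segments of equal length in the plane.

We show that it is *strongly* NP-hard in the same setting. In $\mathbb{R}^3$, for possibly overlapping balls and flat disks of one radius, it is strongly NP-hard even to decide whether a tour exists. Thus no approximation factor is achievable there unless P = NP.

Finally, we give a fully polynomial approximation scheme, in the real RAM with square roots, that meets the lower bounds exactly. It applies to all such bodies in the plane, and to polyhedra in every fixed dimension.

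## 1 Introduction

We are given a start point $s\in\mathbb{R}^d$, nonempty bodies $\mathcal B_1,\dots,\mathcal B_K$, and numbers $L_1,\dots,L_K\ge0$. Each body is an intersection of closed halfspaces and balls, with $n$ constraints in total. Bodies may overlap and may be lower-dimensional. In particular, $\mathcal B_K$ may be a goal point $t$. We put $\mathcal B_0=\{s\}$.

A *tour* is a path $x_0,\dots,x_K$ with $x_i\in\mathcal B_i$. It is *feasible* if $\|x_i-x_{i-1}\|\ge L_i$ for all $i$. Let OPT be the least Euclidean length of a feasible tour, or $\infty$ if there is none.

Without the lower bounds, convex polygons are toured exactly in [5], and general bodies are handled by conic programming in [9]. Faster approximations for disjoint disks and fat bodies appear in [10], and orthogonal polygons in the $L_1$ metric are treated in [4]. The NP-hardness results of [1, 5] use non-convex bodies. For convex bodies with lower bounds, Polishchuk and Mitchell [9, Theorem 1] prove weak NP-hardness by a reduction from PARTITION. We know of no later strengthening. Their theorem excludes neither a pseudo-polynomial algorithm nor an approximation scheme. We prove the following.

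- The problem is strongly NP-hard for parallel segments of equal length in $\mathbb{R}^2$, with a common lower bound and integer data (Theorem 2).
- For balls and disks in $\mathbb{R}^3$ with rational data, feasibility is strongly NP-hard (Theorem 3). If segments are allowed as well, approximation within a factor of $1.18$ is strongly NP-hard even on feasible instances (Theorem 4).
- In $\mathbb{R}^2$, and for polyhedra in fixed dimension, feasibility can be decided and OPT approximated within $1+\epsilon$ by polynomially many real operations (Theorem 1).

Several ingredients come from earlier work. Laying a grid over a box sized by a rough estimate of OPT is a standard technique [2, 10]. Lemma 1 is a variant of the edge property of reverse convex programs [7]. Forcing long links to fold in a narrow interval goes back to ruler folding [8]. Encoding combinatorial constraints by independent primes is the idea of Yao's reduction for SUBSET PRODUCT (see [6]) and of Wojtczak's proof that PARTITION with rational weights is strongly NP-hard [11]. We use square roots and Gaussian primes for this purpose.

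Section 3 can be read independently of Section 2.

## 2 Dynamic Programming Formulation

In this section $d$ is fixed, $0<\epsilon\le1$, and either $d=2$ or all bodies are polyhedra. Arithmetic operations, comparisons and square roots take unit time. "Polynomial" means polynomial in $n$, $K$ and $1/\epsilon$.

Rounding the vertices of a tour can destroy feasibility. We therefore round only the lengths of the links, and keep the positions exact.

### 2.1 Cells and Routes

Let $\Delta$ be the largest of the numbers $L_i$ and $\operatorname{dist}(s,\mathcal B_i)$. The distances can be computed by enumerating the faces of the bodies. Clearly $\mathrm{OPT}\ge\Delta$. If $\Delta=0$, the constant tour is optimal, so assume $\Delta>0$.

We claim that a feasible instance has $\mathrm{OPT}\le U:=8K^2\Delta$. Take a feasible tour. The $K$ numbers $\|x_i-s\|$, $i\ge 1$, miss one of the open intervals $(2j\Delta,2(j+1)\Delta)$, $j=0,\dots,K$. Write it as $(r-\Delta,r+\Delta)$. If $\|x_i-s\|\ge r+\Delta$, move $x_i$ within $\mathcal B_i$ to distance $r$ from $s$ for even $i$, and to distance $r+\Delta$ for odd $i$. This is possible by convexity, since $\operatorname{dist}(s,\mathcal B_i)\le\Delta\le r$. The ends of every changed link now differ by at least $\Delta$ in their distance from $s$, so the tour is still feasible. All its vertices are within $4K\Delta$ of $s$, which proves the claim.

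We may thus intersect every body with the cube of side $2U$ centered at $s$. Put $\delta=\epsilon\Delta/(3K)$, and cut this cube into $O((K^3/\epsilon)^d)$ closed cubes of diameter at most $\delta$. A *cell of level $i$* is a nonempty intersection of $\mathcal B_i$ with one of them. Cells from different cubes are regarded as different.

For cells $P,Q$, let $\omega(P,Q)$ be the distance between the centers of their cubes, divided by $\delta$ and rounded down. Then

$$\delta\,\omega(P,Q)-\delta\le\|x-y\|\le\delta\,\omega(P,Q)+2\delta\qquad(x\in P,\ y\in Q).$$

A *route* is a sequence $Q_0,\dots,Q_K$ of cells, one from each level. Its *weight* $\sum_i\omega(Q_{i-1},Q_i)$ is an integer of size $O(K^4/\epsilon)$. The route is *realizable* if some feasible tour has $x_i\in Q_i$ for all $i$. A feasible tour along a lightest realizable route has length at most

$$\mathrm{OPT}+3K\delta\le(1+\epsilon)\mathrm{OPT}.$$

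So it suffices to find such a tour.

The *skeleton* $\operatorname{sk}(Q)$ of a polytope $Q$ is the union of its vertices and edges. The skeleton of a planar cell with nonempty interior is its boundary. Every other planar cell is a point or a segment, and hence a polytope.

**Lemma 1** *Let $Q$ be a cell, $y\in Q$ and $x,z\in\mathbb{R}^d$. Some $y'\in\operatorname{sk}(Q)$ satisfies $\|y'-x\|\ge\|y-x\|$ and $\|y'-z\|\ge\|y-z\|$.*

*Proof.* Every point of $H=\{p:(p-y)\cdot(y-x)\ge0\}$ is at least as far from $x$ as $y$ is. The distance from $z$ attains its maximum over $Q\cap H$ at an extreme point $y'$. A point of $Q\cap H$ outside the skeleton is the center of a two-dimensional disk in $Q$. It is therefore the midpoint of a segment in $Q$ orthogonal to $y-x$, and is not extreme in $Q\cap H$. ∎

Applying the lemma to one vertex at a time, we may restrict attention to tours with $x_i\in\operatorname{sk}(Q_i)$. Let $S(i,Q,w)$ be the set of last vertices of feasible partial tours $x_0,\dots,x_i$ of this kind whose route ends at $Q$ and has weight $w$. At level $0$ this set is $\{s\}$ for $w=0$ and empty otherwise. For $i\ge1$,

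$$S(i,Q,w)=\bigcup_P\ \bigcup_{x\in S(i-1,P,\,w-\omega(P,Q))}\{y\in\operatorname{sk}(Q):\|y-x\|\ge L_i\},\tag{1}$$

where $P$ ranges over the cells of level $i-1$.

These sets are compact, and there are polynomially many of them. The least $w$ for which some $S(K,Q,w)$ is nonempty is the weight of a lightest realizable route, and a tour is recovered by tracing (1) backwards. If there is no such $w$, the instance is infeasible. It remains to represent the sets.

### 2.2 Polyhedra

A polyhedral cell has polynomially many edges; we count a one-point cell as a degenerate edge. For each edge $e$ of $Q$, we store only the first and the last point of $S(i,Q,w)\cap e$.

By convexity, a point at distance at least $L$ from some point of this set is at distance at least $L$ from one of the two stored points. Hence (1) is unchanged if $x$ ranges over stored points only. For each such $x$, the admissible part of an edge is the edge minus an open interval, and is found by solving a quadratic equation. Thus every level takes polynomial time.

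### 2.3 Curved Bodies in the Plane

In the plane we store the sets (1) in full. Let $Q$ be a cell with nonempty interior. Its *corners* are the boundary points lying on at least two of the distinct lines and circles that define $Q$, including the four lines of its square. We add two arbitrary boundary points as further corners. The corners cut $\operatorname{sk}(Q)$ into polynomially many straight or circular *edges*. The relative interior of a circular edge lies in the open square of $Q$. A point or segment cell is a single edge whose ends are its corners.

Let $\sigma$ be a point, segment or circular arc. A farthest point of $\sigma$ from $y$ can be found among the ends of $\sigma$ and, for an arc with center $c$ and radius $r$, the point opposite to $y$, which is at distance $\|y-c\|+r$. Hence

$$\{y:\max_{x\in\sigma}\|x-y\|\ge L\}\tag{2}$$

is a Boolean combination of $O(1)$ disks and halfplanes. It meets any edge in $O(1)$ components, computable in constant time.

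Consequently the sets (1) are finite unions of points, segments and arcs. Let $N_i$ be the total number of their connected components at level $i$. Level $i$ can be computed in time polynomial in $N_{i-1}$, $n$, $K$ and $1/\epsilon$. We show that $N_i$ exceeds $N_{i-1}$ by at most a polynomial, which bounds all the $N_i$.

Fix $i$, and put

$$F(x)=\{z\in\mathcal B_i:\|z-x\|\ge L_i\},\qquad \Phi=\{x:F(x)\ne\emptyset\}.$$

Applying (2) to the boundary pieces of $\mathcal B_i$ shows that $\Phi$ meets each skeleton in polynomially many components. If two closed subsets of a segment or a simple closed curve have $a$ and $b$ components, their intersection has at most $a+b$. So the sets $S(i-1,P,w')\cap\Phi$ have, in total, at most $N_{i-1}$ plus polynomially many components. Call these components *sources*; each is labeled by its pair $(P,w')$.

Only polynomially many components of level $i$ contain a corner. Let $J$ be a component of $S(i,Q,w)$ without a corner. It lies in the relative interior of an edge $e$. By (1), some source $T$ with a label $(P,w-\omega(P,Q))$ has a nonempty closed subset

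$$T_J=\{x\in T:F(x)\cap J\ne\emptyset\}.$$

Charge $J$ to one such $T$. It suffices to show that no source is charged twice.

The edge $e$ is not straight. Otherwise, for $x\in T_J$, we could slide a point of $F(x)\cap J$ to an end of $e$ without approaching $x$, and $J$ would contain a corner. So $e$ lies on a circle $\gamma$ whose disk contains $\mathcal B_i$.

For $x\in T$ let $\gamma(x)=\{z\in\gamma:\|z-x\|\ge L_i\}$. This set is connected, and $\gamma(x)\cap e\subseteq S(i,Q,w)$ by (1). A chord through $z\in F(x)$ orthogonal to $z-x$ has both ends in $\gamma(x)$. Hence

$$\emptyset\ne F(x)\subseteq\operatorname{conv}\gamma(x)\qquad(x\in T).$$

Let $x\in T_J$. Then $\gamma(x)$ meets $J$, and it cannot leave $e$, since $J$ would then reach a corner. Thus $\gamma(x)\subseteq J$. For $\tilde x\in T$ close enough to $x$, compactness shows that the nonempty set $\gamma(\tilde x)$ lies in any prescribed neighborhood of $J$. It therefore lies in $e$, and hence in $S(i,Q,w)$. That set has finitely many components, so $\gamma(\tilde x)\subseteq J$. Thus $T_J$ is also open in $T$, and $T_J=T$. We conclude that

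$$F(x)\cap J\ne\emptyset\quad\text{and}\quad F(x)\subseteq\operatorname{conv}J\qquad\text{for all }x\in T.\tag{3}$$

Since $\operatorname{conv}J$ lies in the open square of $Q$, the source $T$ determines $Q$. Its label then determines $w$. If a component $J'$ of the same set $S(i,Q,w)$ is also charged to $T$, then by (3) some point of $J'$ lies in $\operatorname{conv}J$. This point is on a circular edge, so it is an extreme point of $Q$ and must belong to $J$. Hence $J'=J$, and we have proved the following.

**Theorem 1** *Suppose that $d=2$, or that $d$ is fixed and all bodies are polyhedra. In the real RAM with square roots, one can decide whether a feasible tour from a given start point exists, and if so find one of length at most $(1+\epsilon)\mathrm{OPT}$, in time polynomial in $n$, $K$ and $1/\epsilon$.*

## 3 Hardness Results

We now work in the Turing model. All reductions are from the NP-complete problem EXACT COVER BY 3-SETS [6]: given triples $C_1,\dots,C_m\subseteq\{1,\dots,q\}$, do some of them partition $\{1,\dots,q\}$?

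### 3.1 Parallel Segments

Let $v_j\in\{0,1\}^q$ be the incidence vector of $C_j$, and put $v_0=v_1+\dots+v_m-(2,\dots,2)$. An exact cover exists if and only if

$$\sum_{j=0}^m\sigma_jv_j=0\quad\text{for some }\sigma_0,\dots,\sigma_m\in\{-1,1\}.\tag{4}$$

Indeed, we may assume $\sigma_0=1$, and then (4) says that the triples with $\sigma_j=1$ cover every element once. Put

$$M=\sum_{j=0}^m\|v_j\|_1,\qquad L=20\bigl(M+(q+1)^2\bigr),\qquad g_b=\sqrt{L^2-b^2}\quad(b=1,\dots,q+1).$$

Note that $L-1<g_b<L$.

The numbers $g_b$ are linearly independent over $\mathbb{Q}$. To see this, take $b\ne c$ and put $A=2L^2-b^2-c^2$. Then

$$4g_b^2g_c^2=A^2-(b^2-c^2)^2,\qquad 0<(b^2-c^2)^2<L^2<2A-1.$$

So $4g_b^2g_c^2$ lies strictly between $(A-1)^2$ and $A^2$, and the integers $g_b^2$ and $g_c^2$ have different squarefree parts. Square roots of distinct squarefree positive integers are linearly independent over $\mathbb{Q}$ [3].

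We place vertical strips side by side, starting at abscissa $0$, in blocks $j=0,\dots,m$. Block $j$ consists of:

1. a strip of width $4L/5$;
2. for each $k=1,\dots,q$, a run of $|v_{jk}|$ *pairs* of strips, each pair having widths $(q+1,k)$ if $v_{jk}>0$ and $(k,q+1)$ if $v_{jk}<0$;
3. another strip of width $4L/5$.

Let $0=X_0<\dots<X_K$ be the strip boundaries. Take $s=(0,0)$, $t=(X_K,0)$, and $\mathcal B_i=\{X_i\}\times[-L,L]$ for $0<i<K$. All lower bounds equal $L$. The instance is feasible, since a tour may alternate between heights $L$ and $-L$.

A feasible tour has length at most $KL$ exactly when all its links have length $L$. Such a link changes the height by $\pm3L/5$ in a strip of width $4L/5$, and by $\pm g_b$ in a strip of width $b\le q+1$.

We claim that the direction $\sigma_j\in\{-1,1\}$ of the first link of block $j$ determines the whole block. Every pair must be crossed in directions $-\sigma_j,\sigma_j$, and the last link must have direction $-\sigma_j$.

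Assume that this pattern has held so far. Let $\eta$ be the total height change over all completed pairs. Each pair contributes less than $1$ in absolute value, so $|\eta|\le M\le L/20$. A block starts at height $\eta$. After its first link, the height $h$ satisfies

$$\sigma_jh=3L/5+\sigma_j\eta\in[0.55L,\,0.65L].\tag{5}$$

Any further step in direction $\sigma_j$ would leave $[-L,L]$, so the next link has direction $-\sigma_j$. If this link begins a pair, it ends with $\sigma_jh\in[-0.45L,-0.35L+1]$. A second step in direction $-\sigma_j$ would give $\sigma_jh<-1.35L+2<-L$. So the pair ends with a step in direction $\sigma_j$, which restores (5). This proves the claim.

All heights in the pattern lie in $[-L,L]$, so every choice of $\sigma_0,\dots,\sigma_m$ gives a path through all the segments. Its final height is

$$\sum_{k=1}^q\Bigl(\sum_{j=0}^m\sigma_jv_{jk}\Bigr)(g_k-g_{q+1}).$$

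By linear independence, the path ends at $t$ if and only if the signs satisfy (4). Finally, $K=2(m+1)+2M$ and $q\le M$, so $L=O(K^2)$ and $X_K=O(K^3)$.

**Theorem 2** *The touring problem with a common lower bound $L$ is strongly NP-hard. Specifically, deciding whether $\mathrm{OPT}\le KL$ is NP-hard when $s,t$ are given, the other bodies are parallel segments of equal length in $\mathbb{R}^2$, visited from left to right, and $L$ and all coordinates are integers of magnitude $O(K^3)$.*

### 3.2 A Switch in 3D

In Section 3.1 the length budget forced every link to have length exactly $L$. In $\mathbb{R}^3$ the bodies alone can force this. Consider a ball and two perpendicular disks, all of radius $\sqrt2$:

$$\begin{aligned}
E&=\{(X,Y,Z):X^2+Y^2+Z^2\le2\},\\
D&=\{(X,Y,0):(X-1)^2+Y^2\le2\},\\
D'&=\{(X,0,Z):(X+1)^2+Z^2\le2\}.
\end{aligned}$$

Parametrize the rim of $D$ by $p(\varphi)=(1+\sqrt2\cos\varphi,\ \sqrt2\sin\varphi,\ 0)$.

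**Lemma 2** *Consider paths $x,y,x',\tilde y,\tilde x$ whose vertices lie in $D,E,D',E,D$, respectively.*

*(a) If all four links have length at least $3$, then $x=p(\varphi)$ and $\tilde x=p(\pm\varphi)$ for some $\varphi$.*

*(b) If $|\varphi|\le\pi/3$, then for either sign there is such a path from $p(\varphi)$ to $p(\pm\varphi)$ with all links of length exactly $3$.*

*Proof.* For $y=(X,Y,Z)$ put

$$\lambda=2-\|y\|^2,\qquad u=\sqrt{(X-1)^2+Y^2},\qquad u'=\sqrt{(X+1)^2+Z^2}.$$

Then

$$u^2+u'^2=X^2+4-\lambda.\tag{6}$$

The largest squared distances from $y$ to $D$ and to $D'$ are, respectively,

$$\begin{aligned}
(u+\sqrt2)^2+Z^2&=5-\lambda-2X+2\sqrt2\,u,\\
(u'+\sqrt2)^2+Y^2&=5-\lambda+2X+2\sqrt2\,u'.
\end{aligned}\tag{7}$$

(a) Here $\lambda\ge0$, and both quantities in (7) are at least $9$. Thus

$$\sqrt2\,u\ge2+\lambda/2+X,\qquad\sqrt2\,u'\ge2+\lambda/2-X.$$

The right sides are positive, since $|X|\le\sqrt2$. Squaring and adding gives $u^2+u'^2\ge X^2+(2+\lambda/2)^2$. By (6), this forces $\lambda=0$ and equality in both inequalities.

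Hence $x$ and $x'$ are farthest points of $D$ and $D'$ from $y$. These points lie on the rims, and they are unique because $u,u'>0$. Their first coordinates are

$$1+\frac{2(1-X)}{2+X}\qquad\text{and}\qquad-1-\frac{2(1+X)}{2-X}.$$

The same argument applies to $\tilde x,\tilde y,x'$. The second expression is strictly monotone in $X$, so $y$ and $\tilde y$ have the same first coordinate. Therefore so do $x$ and $\tilde x$.

(b) Put $a=3/(\sqrt2+\cos\varphi)$. Since $\cos\varphi\ge1/2$, we have $a<3-\sqrt2$, so we may take

$$y=\Bigl(1-a\cos\varphi,\ -a\sin\varphi,\ \sqrt{9-(a+\sqrt2)^2}\Bigr).$$

Then $u=a$, $\sqrt2\,u=2+X$ and $\|y-p(\varphi)\|=3$. The first line of (7) gives $\lambda=0$, so $y\in E$. Now (6) gives $\sqrt2\,u'=2-X$, so the farthest point $x'$ of $D'$ is at distance $3$ from $y$. Return from $x'$ along the same two links, or along their mirror images in the plane $Y=0$. ∎

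Let $\rho_\alpha$ be the rotation by $\alpha$ about the axis of $D$, so that $\rho_\alpha p(\varphi)=p(\varphi+\alpha)$. Call the sequence

$$\rho_\alpha E,\quad\rho_\alpha D',\quad\rho_\alpha E,\quad D$$

an *$\alpha$-switch*. A feasible tour entering it from $p(\varphi)$ either returns to $p(\varphi)$ or *flips* to $p(2\alpha-\varphi)$. Both options are available when $|\varphi-\alpha|\le\pi/3$.

### 3.3 Balls and Disks

We first restate exact cover with sparse vectors and a sparse target. Let $e_1,\dots,e_q,f_1,\dots,f_q$ be the unit vectors of $\mathbb{Z}^{2q}$, and let $f_{q+1}=0$. Define $N=m+q$ vectors, each of $L_1$ norm at most $3$:

$$w_j=\sum_{k\in C_j}e_k\quad(j=1,\dots,m),\qquad w_{m+k}=f_k-f_{k+1}-e_k\quad(k=1,\dots,q).$$

A subfamily with sum $f_1$ must contain $w_{m+1}$, hence $w_{m+2}$, and so on up to $w_{m+q}$. Its remaining vectors then sum to $e_1+\dots+e_q$. So a subfamily with sum $f_1$ exists if and only if an exact cover does.

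Next we need small independent angles with short descriptions.

**Lemma 3** *Given positive integers $N$ and $r$, one can find, in time polynomial in $N$ and $r$, angles $\theta_1,\dots,\theta_r$, specified by their sines and cosines, such that:*

*(a) $|\theta_\nu|\le1/(40N)$;*

*(b) $\cos\theta_\nu$ and $\sin\theta_\nu$ are rational, with polynomially bounded denominators;*

*(c) $\theta_1,\dots,\theta_r,\pi$ are linearly independent over $\mathbb{Q}$.*

*Proof.* Take the first $80Nr+1$ primes congruent to $1$ modulo $4$. By the prime number theorem for arithmetic progressions, the $k$-th such prime is $O(k\log k)$. By Fermat's theorem, each is $a^2+b^2$ for integers $a>b>0$, which we find by exhaustive search.

Split $(0,1)$ into $80N$ equal intervals. One of them contains the ratios $b/a$ of $r+1$ of the primes. Let $z_0,\dots,z_r$ be the corresponding numbers $a+b\mathrm i$, and put $\theta_\nu=2(\arg z_\nu-\arg z_0)$. Then (a) holds because $\arctan$ is $1$-Lipschitz. Part (b) follows from $e^{\mathrm i\theta_\nu}=(z_\nu\bar z_0)^2/|z_\nu z_0|^2$.

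A nontrivial rational relation in (c) would give integers $n_\nu$, not all zero, with $\sum n_\nu\theta_\nu\in2\pi\mathbb{Z}$. That is,

$$\prod_{\nu=1}^r(z_\nu/\bar z_\nu)^{n_\nu}=(z_0/\bar z_0)^{n_1+\dots+n_r}.$$

The numbers $z_0,\bar z_0,\dots,z_r,\bar z_r$ are pairwise non-associate primes of $\mathbb{Z}[\mathrm i]$, so this contradicts unique factorization. ∎

Apply the lemma with $r=2q+N$. For $w\in\mathbb{Z}^{2q}$, let $\theta(w)$ be the inner product of $w$ with $(\theta_1,\dots,\theta_{2q})$. Call the remaining angles $\beta_1,\dots,\beta_N$, and put $\tau=2\theta(f_1)$. The instance consists of:

1. the start point $s=(0,-1,1)$, followed by $D$;
2. for $j=1,\dots,N$, a $\beta_j$-switch followed by a $(\beta_j+\theta(w_j))$-switch;
3. the goal point $t=\rho_\tau s$.

There are $K=8N+2$ links, each with lower bound $3$. Every rotation angle used is a signed sum of at most four of the $\theta_\nu$. Hence $t$, the centers, the squared radii and the planes of the disks are given by rationals with polynomially bounded numerators and denominators.

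The unique farthest point of $D$ from $s$ is $p(\pi/4)=(2,1,0)$, at distance $3$. So a feasible tour first visits $D$ at angle $\pi/4$. Likewise, it last visits $D$ at angle $\pi/4+\tau$.

Suppose that a feasible tour exists. By Lemma 2(a), its last angle is, modulo $2\pi$, equal to $\pm\pi/4$ plus twice an alternating sum of the angles of the switches that flip. If exactly one switch of the $j$-th pair flipped, $\beta_j$ would have coefficient $\pm2$ in this expression, contrary to Lemma 3(c). So in each pair both switches flip or neither does. Two flips add $2\theta(w_j)$ to the angle. By Lemma 3(c) again, the vectors $w_j$ of the flipping pairs sum to $f_1$, and an exact cover exists.

Conversely, given a subfamily with sum $f_1$, flip exactly the corresponding pairs. Before any pair, the angle differs from $\pi/4$ by at most $6N/(40N)$. So every $\alpha$-switch is entered at an angle $\varphi$ with

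$$|\varphi-\alpha|\le\frac\pi4+\frac{6N+4}{40N}\le\frac\pi4+\frac14<\frac\pi3.\tag{8}$$

Lemma 2(b) now gives a tour from $s$ to $t$ whose links all have length $3$.

**Theorem 3** *In $\mathbb{R}^3$ it is NP-hard to distinguish $\mathrm{OPT}=3K$ from $\mathrm{OPT}=\infty$. This holds when $s,t$ are given, the other bodies are possibly overlapping balls and disks of radius $\sqrt2$, every lower bound is $3$, and the input is rational with numerators and denominators written in unary. Hence, unless P = NP, no pseudo-polynomial algorithm approximates OPT within any finite factor.*

### 3.4 Feasible Instances

A constant gap remains when a tour is guaranteed to exist. In the instance above, put

$$a_k=t+(k,0,0)\ \text{ for even }k,\qquad a_k=t+(k,2,2)\ \text{ for odd }k.$$

Keep $K=8N+2$ and let $R=100K$. Replace the goal point by the segments $[a_{2j},a_{2j+1}]$, $j=0,\dots,R-1$, each listed twice in succession. All lower bounds remain $3$. Each segment has length $3$, so a feasible tour enters it at one end and leaves at the other.

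The new instance is always feasible. A tour can pass all switches without flipping, since (8) still holds. It can then continue along $a_1,a_0,a_3,a_2,\dots$, because $a_1$ is at height $3$ above the plane of $D$ and $\|a_{2j}-a_{2j+3}\|=\sqrt{17}$.

If an exact cover exists, the tour can instead reach $a_0=t$ and follow $a_0,a_1,a_2,\dots$. Its length is then less than $3K+6R=603K$.

If no exact cover exists, the first segment must be entered at $a_1$. Since $\|a_{2j}-a_{2j+2}\|=2$, every later segment must also be entered at its odd end. The length is therefore at least

$$3K+3R+\sqrt{17}\,(R-1)>712K>1.18\cdot603K.$$

**Theorem 4** *For balls, disks and segments in $\mathbb{R}^3$, with a given start point and a common lower bound, approximating OPT within a factor of $1.18$ is strongly NP-hard, even on instances guaranteed to be feasible.*

## 4 Discussion and Open Problems

Theorem 1 applies to the instances of Theorem 2. There is no conflict between them: the usual argument that strong NP-hardness excludes a fully polynomial scheme requires an integer-valued objective (see [6, 11]). Here OPT may exceed $KL$ by a very small irrational amount.

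The contrast between Theorems 1 and 3 comes from how much must be remembered about the reachable points. On a straight edge, two points suffice. On circular edges in the plane, the number of components grows only additively from one body to the next. In $\mathbb{R}^3$, each switch can double the number of reachable points on the rim of $D$, and all of them are extreme points of $D$.

Our reductions require the lower bounds to be met exactly. They do not address tours that may violate the bounds slightly.

The algorithm of Theorem 1 compares nested square roots, and we do not bound its bit complexity. Is there a polynomial-time scheme in the Turing model?

The switch uses flat disks and overlapping bodies. Does feasibility in $\mathbb{R}^3$ remain hard for balls alone, or for pairwise disjoint bodies?
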